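# The Log Concave NPMLE Can Lose the Root-n Rate for the Mean with Current Status Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Simulations by Anderson-Bergman and Yu suggest that, for interval censored data, the nonparametric maximum likelihood estimator (NPMLE) converges faster when the density is constrained to be log concave. We show that for the mean the comparison can be reversed, even when the constraint is correct. We consider current status data on $[0,1]$, with a log density whose second derivative lies between two negative constants. The inspection density is bounded away from zero and Hölder continuous of order $\alpha\in(0,1)$. Over this class, the log concave estimate of the mean differs from an efficient linear statistic by a remainder whose worst case order is exactly $n^{-(3+\alpha)/7}$. It is therefore efficient when $\alpha>1/2$. For every $\alpha<1/2$ there are fixed distributions under which it is not $\sqrt n$ consistent, while the unconstrained NPMLE is efficient.

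**Keywords** Current Status Data · Log-Concave · NPMLE · Smooth Functionals · Lower Bounds

## 1 Introduction

With current status data, the unconstrained NPMLE of the distribution function is a step function whose error is of order $n^{-1/3}$ [10]. Requiring a log concave density gives a smooth estimate with no tuning parameter. Dümbgen, Rufibach and Schuhmacher [9] proved that this estimator exists and is consistent. Anderson-Bergman and Yu [1] gave a fast algorithm and used it to compare the two estimators. The constrained one converged faster in every scenario they simulated, and they asked for theory describing this advantage. One might hope to extend their finding to other summaries of the event time. We show that it does not extend to the mean.

Two earlier results would suggest otherwise. For uncensored data, the mean of the log concave NPMLE is exactly the sample mean [8]. For current status data with a smooth inspection density, the mean of the unconstrained NPMLE is $\sqrt n$ consistent and efficient [10], [11]. The published asymptotic theory that we know of for the log concave NPMLE under interval censoring stops at consistency [9]. The related estimator with a log concave distribution function is shown to be consistent in [5].

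In this paper, we find the exact worst case size of the remainder in the efficient expansion of the log concave estimate of the mean. The event time has a log density with curvature bounded above and below on $[0,1]$, and the inspection density $g$ is bounded away from zero and $\alpha$-Hölder, with $0<\alpha<1$. Informally, the fit resolves features down to width $h=n^{-1/7}$ and estimates the distribution function with error $h^3$. Estimating the mean requires weighting the residuals by $1/g$, and the score equations reproduce this weight only up to an error $h^\alpha$. We prove that the remainder is $O_p(h^{3+\alpha})$, and we construct examples in which it has this order with probability tending to one. The remainder dominates $n^{-1/2}$ precisely when $\alpha<1/2$.

Several of the ideas come from other settings. Bickel and Ritov [2] study when a rate optimal curve estimate gives efficient plug-in estimates. Robins and Ritov [16] show that methods which ignore the design can lose the $\sqrt n$ rate. Remainders that are products of two approximation errors are familiar for linear series estimators [13], and perturbing two functions with common random signs is used for minimax bounds in [17]. Lower bounds on the pointwise bias of isotonic regression appear in [6]. Our lower bound cannot be a minimax bound, since the mean is estimable at rate $\sqrt n$ here. Nor is there a linear formula for the estimator, which solves a non-convex problem. Instead, we compare the maximizers of two coupled likelihoods.

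Section 2 defines the model and the estimator, and section 3 states the results. In section 4, we bound the global error and the spacing of the knots. In section 5, we prove the upper bound. Section 6 constructs the examples, and section 7 lists open questions. Two empirical process lemmas and the comparison with the unconstrained NPMLE are proved in the appendix.

## 2 Likelihood Function

Subjects are independent and identically distributed. The $i^{th}$ has an event time $T_i$ with distribution function $F_0$ and density $f_0=e^{\phi_0}$, and an independent inspection time $C_i$ with density $g$. We observe $C_i$ and $\Delta_i=1\{T_i\le C_i\}$.

Fix $M>1$ and $0<\alpha<1$. Let $\mathcal P_\alpha$ be the set of pairs $(f_0,g)$ of densities on $[0,1]$ such that $\phi_0'$ is Lipschitz and

$$|\phi_0'|\le M,\qquad \frac1M\le-\phi_0''\le M\ \text{ a.e.},\qquad \frac1M\le g\le M,\qquad |g(s)-g(t)|\le M|s-t|^\alpha. \tag{1}$$

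In particular, $e^{-M}\le f_0\le e^M$. We call a pair *regular* if both densities are infinitely differentiable on $[0,1]$ and (1) holds with a constant smaller than $M$.

Fix $t_{\max}\in[1,\infty]$. The observation intervals are $[0,C_i]$ or $[C_i,t_{\max}]$. Let $\mathcal F$ be the set of distribution functions with a log concave density vanishing outside $[0,t_{\max}]$. The log likelihood is

$$\ell(F)=\sum_{i=1}^n \Delta_i\log F(C_i)+(1-\Delta_i)\log(1-F(C_i)).$$

It has a maximizer over $\mathcal F$ ([9], Theorem 2.1 and Lemma 3.4). We will not need the maximizer to be unique, and we can also allow good local maxima.

Let $F\in\mathcal F$ have log density $\phi$ and finite $\ell(F)$. For a bounded continuous $\psi$, define $F_s$ by $dF_s\propto e^{s\psi}dF$. We call $F$ *stationary* if $\frac{d}{ds}\ell(F_s)|_{s=0}=0$ for every such $\psi$ for which $\phi+s\psi$ is concave for all small $|s|$. Throughout, $\hat F_n$ is any measurable estimator in $\mathcal F$ which is stationary and satisfies

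$$\ell(\hat F_n)\ge \max_{\mathcal F}\ell-\eta_n, \tag{2}$$

where $\eta_n=o(n^{1/7})$ is a fixed nonnegative sequence. Every measurable choice of the log concave NPMLE qualifies.

The quantity to be estimated is

$$\mu(F)=\int_0^1(1-F(t))\,dt.$$

This is the mean of $F$ when $F(1)=1$, and the mean restricted to $[0,1]$ otherwise. In the unconstrained model, the efficient influence function is $(F_0(C)-\Delta)/g(C)$, with variance $V=\int_0^1F_0(1-F_0)/g$ [10].

The constraint does not lower this bound on $\mathcal P_\alpha$. For smooth $u$ with compact support in $(0,1)$, $F_0+su$ lies in $\mathcal F$ for small $|s|$. The Cramér–Rao bounds $(\int u)^2/\int \frac{u^2g}{F_0(1-F_0)}$ of these submodels have supremum $V$.

We write $\mathbb P_n$ for the sample average and $P$ for the corresponding expectation, with functions of time evaluated at the inspection time. The *remainder* of an estimate $F$ is

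$$R_n(F)=\mu(F)-\mu(F_0)-\mathbb P_n\frac{F_0-\Delta}{g}=\mathbb P_n\frac{\Delta-F_0}{g}-\int_0^1(F-F_0).$$

Norms and the total variation $TV$ refer to $[0,1]$ with Lebesgue measure. We put

$$h=n^{-1/7}.$$

The letters $c$ and $K$ denote positive constants that do not depend on $n$ and may change from line to line. The symbols $O_p$ and $o_p$, and the phrase "with probability tending to one", are uniform over $\mathcal P_\alpha$.

## 3 Rates of Convergence for the Mean

**Theorem 1** *Uniformly over $\mathcal P_\alpha$, $R_n(\hat F_n)=O_p(n^{-(3+\alpha)/7})$.*

Our main result is that this order is attained near every regular pair.

**Theorem 2** *Let $(f_*,g_*)$ be a regular pair. There are $c>0$ and pairs $(f_n,g_n)\in\mathcal P_\alpha$, converging uniformly to $(f_*,g_*)$, such that if the sample of size $n$ is drawn under $(f_n,g_n)$, then*

$$\Pr\left(R_n(\hat F_n)\ge c\,n^{-(3+\alpha)/7}\right)\to1.$$

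It follows that $R_n(\hat F_n)=o_p(n^{-1/2})$ uniformly over $\mathcal P_\alpha$ if and only if $\alpha>1/2$. In that case, $\sqrt n(\mu(\hat F_n)-\mu(F_0))$ converges in distribution to $N(0,V)$. The estimate is uniformly $\sqrt n$ consistent if and only if $\alpha\ge1/2$. Below this threshold, the failure also occurs under distributions that do not change with $n$.

**Theorem 3** *Let $\alpha<1/2$ and let $\epsilon_n>0$ tend to zero. Give $\mathcal P_\alpha$ the uniform metric. The pairs for which*

$$\limsup_{n\to\infty}\ \Pr\left(\mu(\hat F_n)-\mu(F_0)>\epsilon_n\,n^{-(3+\alpha)/7}\right)=1$$

*form a dense $G_\delta$ subset of $\mathcal P_\alpha$.*

Taking $\epsilon_n=1/\log n$ gives fixed pairs under which $\sqrt n(\mu(\hat F_n)-\mu(F_0))\to+\infty$ in probability along a subsequence. When $t_{\max}>1$, the unrestricted mean of $\hat F_n$ is at least $\mu(\hat F_n)$, so both lower bounds hold for it as well.

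To see that the constraint causes the loss, we need the efficiency of the unconstrained NPMLE on the same class. The versions in [10], [11] assume more smoothness of $g$, so a proof is included in the appendix.

**Proposition 1** *Let $\tilde F_n$ be a measurable maximizer of $\ell$ over all distribution functions. For every $\alpha\in(0,1)$, $R_n(\tilde F_n)=o_p(n^{-1/2})$ uniformly over $\mathcal P_\alpha$.*

For $\alpha<1/2$, imposing log concavity thus multiplies the order of the worst case error by $n^{(1-2\alpha)/14}$.

## 4 Global Error and Knot Spacing

We start with two lemmas that follow from standard entropy methods and are proved in the appendix. For uncensored analogues of the first, see [7], [12]. We write $N_{[\,]}(u,\mathcal B)$ for the number of brackets of $L_2[0,1]$ size $u$ needed to cover a class $\mathcal B$.

**Lemma 1** *The classes $\{\sqrt F:F\in\mathcal F\}$ and $\{\sqrt{1-F}:F\in\mathcal F\}$ satisfy $\log N_{[\,]}(u,\cdot)\le Ku^{-1/3}$ for $0<u\le1$. There is a constant $K_1$, depending only on $M$, such that $\|\hat F_n-F_0\|_2\le K_1h^3$ with probability tending to one.*

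**Lemma 2** *Let $(C_i,\xi_i)$ be i.i.d., where $C_i$ has a density on $[0,1]$ bounded by $M$, $|\xi_i|\le1$ and $E(\xi_i^2\mid C_i)\le s$. Suppose that $\log N_{[\,]}(u,\mathcal B)\le K_0u^{-r}$ for $0<u\le1$, where $0<r\le1$. Suppose also that every $b\in\mathcal B$ has $\|b\|_2\le\varepsilon\le1$ and $\|b\|_\infty\le\beta$. Then*

$$E\sup_{b\in\mathcal B}|(\mathbb P_n-P)\xi b|\le K\left(\sqrt{s/n}\;\varepsilon^{1-r/2}+\beta\varepsilon^{-r}/n\right),$$

*where $K$ depends only on $M$ and $K_0$. One may take $r=1$ if $\|b\|_\infty+TV(b)$ is bounded over $\mathcal B$.*

We will also use the following bound, valid for every distribution function $F$:

$$\|F-F_0\|_\infty\le K\|F-F_0\|_2^{2/3}. \tag{3}$$

Indeed, if $F(t)-F_0(t)=x>0$, then $F_0(t)\le1-x$. The interval $[t,t+xe^{-M}/2]$ therefore lies in $[0,1]$, and $F-F_0\ge x/2$ on it. Negative deviations are handled by looking to the left of $t$.

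A *knot* of $F\in\mathcal F$ is an interior point of the support in no neighborhood of which the log density is linear. A good fit cannot have long stretches without knots. The corresponding question for uncensored data is treated in [8].

**Lemma 3** *Let $F\in\mathcal F$ satisfy $\|F-F_0\|_2\le K_1h^3$. For large $n$, there are points $0=\tau_0<\tau_1<\dots<\tau_k=1$ such that $\tau_1,\dots,\tau_{k-1}$ are knots of $F$ and the gaps $d_j=\tau_j-\tau_{j-1}$ satisfy*

$$d_j\ge h,\qquad \sum_jd_j^7\le Kh^6.$$

*Proof* We first show that if the log density of $F$ is finite and linear on an interval $I\subset[0,1]$, then

$$\int_I(F-F_0)^2\ge c|I|^7. \tag{4}$$

Put $s=(2M^3)^{-1/2}|I|/4$ and $q(x)=F_0(x+s)-F_0(x)$. Taking moments under $f_0$ conditioned on $[x,x+s]$, we have

$$(\log q)''(x)=E\phi_0''+\operatorname{Var}\phi_0'\le-\frac1M+M^2s^2\le-\frac1{2M}.$$

Let $x\in I$ be within $s$ of the left end of $I$. For $i=1,2,3$, let $p_i$ and $q_i$ be the masses given by $F$ and $F_0$ to $[x+(i-1)s,x+is]$. Then $p_1p_3=p_2^2$, while $q_1q_3\le q_2^2e^{-s^2/(2M)}$. Hence $|\log(p_i/q_i)|\ge s^2/(8M)$ for some $i$. Since $q_i\ge e^{-M}s$, this gives $|p_i-q_i|\ge cs^3$, and so

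$$\sum_{i=0}^3(F-F_0)^2(x+is)\ge cs^6.$$

Integrating over $x$ proves (4).

By (3), $\|F-F_0\|_\infty\le Kh^2$, so $0<F<1$ on $[h,1-h]$ for large $n$. Let $\tau_1<\dots<\tau_{k-1}$ be a maximal set of knots in $[h,1-h]$ with mutual distances at least $h$. The gaps with $d_j\le4h$ contribute at most $(4h)^6$ to $\sum d_j^7$. In any other gap, maximality shows that the log density is linear on $[\tau_{j-1}+h,\tau_j-h]$, which has length at least $d_j/2$. By (4), these gaps contribute at most $K\|F-F_0\|_2^2$. ∎

## 5 Score Equations

Each knot supplies a score equation. We combine these equations to show that the residuals are orthogonal to a close approximation of any Lipschitz weight. Some care is needed because the scores involve division by $F(1-F)$, which can vanish at both ends.

**Lemma 4** *Let $F$ be stationary with $\|F-F_0\|_2\le K_1h^3$, and let $\|w\|_\infty+\operatorname{Lip}(w)\le1$. For large $n$, there is a function $D$ on $[0,1]$ such that*

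$$\mathbb P_n(\Delta-F)D=0,\qquad\|D-w\|_2\le Kh,\qquad\|D\|_\infty+TV(D)\le K.$$

*Proof* Take the points $\tau_j$ from Lemma 3. Put $v_j=F(\tau_j)$ for $0<j<k$, $v_j=0$ for $j\le0$, and $v_j=1$ for $j\ge k$. Since $d_j\ge h$ and $\|F-F_0\|_\infty\le Kh^2$,

$$cd_j\le v_j-v_{j-1}\le Kd_j\le Kh^{6/7},\qquad 1\le j\le k. \tag{5}$$

*The direction.* Let $\Lambda_1,\dots,\Lambda_{k-1}$ be the continuous functions on $\mathbb R$ that are linear between consecutive points of $\tau_1,\dots,\tau_{k-1}$, constant on each side of these points, and satisfy $\Lambda_i(\tau_j)=1\{i=j\}$ for $0<j<k$. The functions $\lambda_i=\Lambda_i\circ F^{-1}$ are nonnegative and sum to one on $(0,1)$, and $\lambda_i$ vanishes outside $[v_{i-1},v_{i+1}]$.

Let $W=w\circ F_0^{-1}$ and $p(v)=v(1-v)W(v)$. Since $W$ is Lipschitz, almost everywhere

$$|p'(v)-W(0)|\le Kv,\qquad|p'(v)+W(1)|\le K(1-v). \tag{6}$$

Define

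$$a_i=\frac{\int_0^1\lambda_ip'}{\int_0^1\lambda_i},\qquad\psi=\sum_ia_i\Lambda_i,\qquad\bar p(v)=\int_0^v\sum_ia_i\lambda_i.$$

Then $\bar p(1)=p(1)-p(0)=0$ and $\int_0^t\psi\,dF=\bar p(F(t))$. Put

$$e(v)=\frac{\bar p(v)-p(v)}{v(1-v)},\qquad D=(W+e)\circ F.$$

On $(0,v_1]$ we have $e(v)=a_1/(1-v)-W(v)$, and on $[v_{k-1},1)$ we have $e(v)=-a_{k-1}/v-W(v)$. Thus $e$ extends continuously to $[0,1]$, with Lipschitz constant at most $K$ on these two intervals.

*The score equation.* The derivative of $\ell$ in the direction $\psi$ is a sum of conditional means of $\psi$, minus $n\int\psi\,dF$. It is therefore continuous in $\psi$ for the supremum norm on $\mathbb R$.

Let $\nu=-\phi''$, where $\phi$ is the log density of $F$. This measure gives positive mass to every neighborhood of a knot. The function $\psi$ is a constant plus a combination of the functions $(x-\tau_j)_+$, with coefficients summing to zero. Replace each $(x-\tau_j)_+$ by the $\nu$-average of $(x-y)_+$ over $y$ in a small neighborhood of $\tau_j$. The result is bounded, and its second derivative is bounded in absolute value by a multiple of $\nu$. By stationarity, the derivative of $\ell$ in this direction is zero. As the neighborhoods shrink, these directions converge uniformly to $\psi$, so the derivative in the direction $\psi$ is also zero.

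In that direction, $\frac{d}{ds}F_s(t)|_{s=0}=\bar p(F(t))$. A subject with $0<F(C_i)<1$ therefore contributes $(\Delta_i-F(C_i))D(C_i)$ to the derivative of $\ell$. Any other subject contributes zero, and has $\Delta_i=F(C_i)$ because $\ell(F)$ is finite. This proves $\mathbb P_n(\Delta-F)D=0$.

*The approximation.* Let $v\in[v_{j-1},v_j]$ with $v\le1/2$, and put $\bar d_j=v_{j+1}-v_{j-2}$. We have $\bar p'-p'=\sum_i\lambda_i(a_i-p')$, and each summand integrates to zero. Hence only $i=j-1$ and $i=j$ can contribute to $\bar p'(v)-p'(v)$ or to $\bar p(v)-p(v)$. For these $i$, (6) gives $|a_i-p'|\le K(v+\bar d_j)$ on $[v_{j-2},v_{j+1}]$. It follows that

$$|\bar p'(v)-p'(v)|\le K(v+\bar d_j),\qquad|\bar p(v)-p(v)|\le K(v+\bar d_j)\min(v,\bar d_j)\le Kv\bar d_j.$$

The case $v\ge1/2$ is symmetric. Thus, on $[v_{j-1},v_j]$,

$$|e(v)|\le K\bar d_j,\qquad|e'(v)|\le K\left(1+\frac{\bar d_j}{v(1-v)}\right)\ \text{ a.e.}$$

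We use the second bound on $[v_1,v_{k-1}]\subset[ch,1-ch]$, and the Lipschitz bound on the two end intervals. By (5),

$$TV(e)\le K\left(1+h^{6/7}\log(1/h)\right)\le K.$$

Since $F$ is monotone, $\|D\|_\infty+TV(D)\le K$.

Finally, $|D-w|\le K(\bar d_j+h^2)$ on $[\tau_{j-1},\tau_j]$. By (5), Jensen's inequality with weights $d_j$, and Lemma 3,

$$\|D-w\|_2^2\le K\sum_jd_j^3+Kh^4\le K\Big(\sum_jd_j^7\Big)^{1/3}+Kh^4\le Kh^2.\qquad∎$$

**Lemma 5** *Uniformly over nonrandom $w$ with $\|w\|_\infty+\operatorname{Lip}(w)\le1$,*

$$\int_0^1(\hat F_n-F_0)\,wg=\mathbb P_n(\Delta-F_0)w+O_p(h^4).$$

*Proof* By Lemma 1, we may apply Lemma 4 to $\hat F_n$ with probability tending to one. The score equation can be written as

$$\int_0^1(\hat F_n-F_0)Dg=\mathbb P_n(\Delta-F_0)w+(\mathbb P_n-P)(\Delta-F_0)(D-w)-(\mathbb P_n-P)(\hat F_n-F_0)D.$$

The functions $D-w$ and $(\hat F_n-F_0)D$ have bounded supremum norm and total variation, and $L_2$ norm at most $Kh$. By Lemma 2 with $r=s=1$, the last two terms are $O_p(\sqrt{h/n}+1/(nh))=O_p(h^4)$. Replacing $D$ by $w$ on the left changes it by at most $M\|\hat F_n-F_0\|_2\|D-w\|_2\le Kh^4$. ∎

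*Proof of Theorem 1* Let $w$ interpolate $1/g$ linearly on $\lceil1/h\rceil$ equal cells, and let $r=1/g-w$. Then $\|w\|_\infty+\operatorname{Lip}(w)\le Kh^{\alpha-1}$ and $\|r\|_\infty\le Kh^\alpha$. Lemma 5, applied to a multiple of $w$, gives

$$R_n(\hat F_n)=O_p(h^{3+\alpha})+\mathbb P_n(\Delta-F_0)r-\int_0^1(\hat F_n-F_0)rg.$$

The second term is a centered average of order $n^{-1/2}h^\alpha$. The third is $O_p(h^{3+\alpha})$ by Lemma 1. ∎

## 6 Examples with a Biased Mean

We add the same small oscillation to the distribution function and, with the opposite sign, to the inspection density. The fit misses a fixed fraction of the oscillation. Since inspections are more frequent where the distribution function has been lowered, this becomes an upward bias in the mean. In this section, constants may depend on the regular pair $(f_*,g_*)$. We write $F_*$ for the distribution function of $f_*$.

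### 6.1 Construction

Fix a smooth function $\zeta$ with compact support in $(0,1)$, $\int\zeta=0$ and $\int\zeta^2=1$. Let $m=\lceil A/h\rceil$, where the constant $A\ge1$ will be chosen in Lemma 6. Divide $J=[1/4,3/4]$ into $m$ equal cells, and put $\zeta_j(t)=\zeta(2m(t-1/4)-j+1)$. For $\sigma\in\{-1,1\}^m$ and a small constant $\theta\in(0,1)$, let

$$z=\sum_{j=1}^m\sigma_j\zeta_j,\qquad\omega=\frac{F_*(1-F_*)}{g_*^2},\qquad\gamma=\theta m^{-3},\qquad a=\theta m^{-\alpha}.$$

We use three distributions for one observation $(C,\Delta)$.

| Distribution | Event time distribution function | Inspection density |
|---|---|---|
| $P_*$ | $F_*$ | $g_*$ |
| $P_1$ | $F_1=F_*+\gamma\omega z$ | $g_1=g_*-az$ |
| $P_2$ | $F_2=F_*+2\gamma\omega z$ | $g_*$ |

The example will be $P_1$. The other two are used only in the proof.

For $l=1,2$, the density of $F_l$ is $f_*(1+y)$, where $\|y^{(i)}\|_\infty\le K\theta m^{i-2}$ for $i=0,1,2$. Also $\int z=0$ and

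$$a|z(s)-z(t)|\le K\theta m^{-\alpha}\min(1,m|s-t|)\le K\theta|s-t|^\alpha.$$

Since $(f_*,g_*)$ is regular, we can fix $\theta$, independently of $m$ and $\sigma$, so that all three pairs belong to $\mathcal P_\alpha$. They converge uniformly to $(f_*,g_*)$ as $n\to\infty$.

We have $\gamma\le h^3$. By Lemma 1 there is a constant $K_2$, not depending on $A$ or $\sigma$, such that under each of the three distributions $\hat F_n$ lies in

$$\mathcal N=\{F\in\mathcal F:\|F-F_*\|_2\le K_2h^3\}$$

with probability tending to one. We measure how much of the oscillation is present in $F$ by

$$B(F)=\int_0^1(F-F_*)\,\frac{z}{g_*}.$$

Put $\kappa=\frac18\min_J(\omega/g_*)>0$. Since $\int z^2=1/2$,

$$B(F_1)\ge4\kappa\gamma. \tag{7}$$

### 6.2 Choosing the Signs

Under $P_2$, the inspection times reveal nothing about $\sigma$, and the responses reveal too little for the fit to follow the oscillation.

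**Lemma 6** *If $A$ is a large enough constant, there are sign vectors $\sigma=\sigma_n$ such that, under $P_2$, $B(\hat F_n)\le\kappa\gamma$ with probability tending to one.*

*Proof* The constants in this proof do not depend on $A$. Write $B(F)=\sum_j\sigma_j\beta_j(F)$, where $\beta_j(F)=\int(F-F_*)\zeta_j/g_*$. The Cauchy–Schwarz inequality on each cell gives $\sum_j\beta_j(F)^2\le Kh^6/m$ for $F\in\mathcal N$.

Let $\mathcal E_\sigma$ be the set of samples for which $\hat F_n\in\mathcal N$ and $B(\hat F_n)>\kappa\gamma$. Hoeffding's inequality shows that any fixed sample belongs to $\mathcal E_\sigma$ for at most a fraction

$$\exp(-c\gamma^2m/h^6)\le\exp(-cAn\gamma^2)$$

of the sign vectors. Since $P_*$ does not depend on $\sigma$, some $\sigma$ satisfies $P_*^n(\mathcal E_\sigma)\le\exp(-cAn\gamma^2)$.

The $\chi^2$ divergence of $P_2$ from $P_*$ is

$$\int_J \frac{g_*(F_2-F_*)^2}{F_*(1-F_*)}\le K\gamma^2.$$

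Another use of the Cauchy–Schwarz inequality gives

$$P_2^n(\mathcal E_\sigma)^2\le(1+K\gamma^2)^nP_*^n(\mathcal E_\sigma)\le\exp\big((K-cA)n\gamma^2\big).$$

Fix $A>K/c$. Then $n\gamma^2$ is of order $n^{1/7}$, and the right side tends to zero. ∎

From now on, $A$ and $\sigma_n$ are fixed in this way. Thus $\gamma$ has exact order $h^3$ and $a$ has exact order $h^\alpha$.

### 6.3 Changing the Inspection Density

The argument of Lemma 6 is not available under $P_1$, because the inspection times then reveal the signs. We need to show that the likelihood makes no use of this information. The oscillation was doubled in $P_2$ to make the following comparison possible.

**Lemma 7** *Samples of size $n$ from $P_1$ and $P_2$ can be coupled so that the corresponding estimates $\hat F^{(1)}$ and $\hat F^{(2)}$ satisfy*

$$B(\hat F^{(1)})\le B(\hat F^{(2)})+o_p(\gamma).$$

*Proof* The densities of $P_1$ and $P_2$ agree when the inspection time is outside $J$. On $J$, their ratio is $1+O(a)$. Draw independent pairs $(X_i^{(1)},X_i^{(2)})$ from a maximal coupling, where $X_i^{(l)}=(C_i^{(l)},\Delta_i^{(l)})$, and let $\xi_i=1\{X_i^{(1)}\ne X_i^{(2)}\}$. Then

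$$E(\xi_i\mid X_i^{(l)})\le Ka\,1_J(C_i^{(l)}),\qquad l=1,2.$$

In particular, the two samples have the same observations outside $J$.

By (3), every $F\in\mathcal N$ is within $Kh^2$ of $F_*$. For large $n$, it is therefore bounded away from 0 and 1 on $J$. Define

$$u_F(t,\delta)=1_J(t)\left[\delta\log\frac{F(t)}{F_*(t)}+(1-\delta)\log\frac{1-F(t)}{1-F_*(t)}\right]$$

and

$$\Gamma(F)=\frac1n\sum_{i=1}^n\xi_i\left[u_F(X_i^{(2)})-u_F(X_i^{(1)})\right].$$

With probability tending to one, both estimates lie in $\mathcal N$. Each then has a finite log likelihood for both samples. By (2), each estimate fits its own sample at least as well as the other estimate does, up to $\eta_n$. When we add these two inequalities, the shared observations cancel, leaving

$$\Gamma(\hat F^{(2)})-\Gamma(\hat F^{(1)})\ge-2\eta_n/n=-o(h^6). \tag{8}$$

We claim that

$$\sup_{F\in\mathcal N}|\Gamma(F)-\gamma B(F)|=o_p(h^6). \tag{9}$$

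For $F\in\mathcal N$, the functions $1_J\log(F/F_*)$ and $1_J\log((1-F)/(1-F_*))$ have $L_2$ norm at most $Kh^3$ and supremum norm at most $Kh^2$. Truncating the brackets of Lemma 1 away from zero shows that these classes have bracketing entropy at most $Ku^{-1/3}$. Apply Lemma 2 with $r=1/3$, $s=Ka$, and the multipliers $\xi_i\Delta_i^{(l)}$ and $\xi_i(1-\Delta_i^{(l)})$. This gives

$$E\sup_{F\in\mathcal N}|\Gamma(F)-(P_2-P_1)u_F|\le K(\sqrt a\,h^6+h^8)=o(h^6).$$

It remains to compute $(P_2-P_1)u_F$. Let $\operatorname{kl}(x,y)$ be the Kullback–Leibler divergence between Bernoulli distributions with means $x$ and $y$. If $\delta$ has mean $x$, the mean of $u_F(t,\delta)$ for $t\in J$ is

$$(x-F_*)(\operatorname{logit}F-\operatorname{logit}F_*)-\operatorname{kl}(F_*,F),$$

evaluated at $t$. Since $2g_*-g_1=g_*+az$, we get

$$(P_2-P_1)u_F=\gamma\int_J(g_*+az)\,\omega z\,(\operatorname{logit}F-\operatorname{logit}F_*)-a\int_Jz\operatorname{kl}(F_*,F).$$

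On $J$, we have $\operatorname{kl}(F_*,F)\le K(F-F_*)^2$ and

$$\operatorname{logit}F-\operatorname{logit}F_*=\frac{F-F_*}{F_*(1-F_*)}+O\big((F-F_*)^2\big).$$

By the choice of $\omega$, it follows that

$$(P_2-P_1)u_F=\gamma B(F)+O(\gamma h^6+a\gamma h^3+ah^6)$$

uniformly over $\mathcal N$. This proves (9). Combining (8) and (9) and dividing by $\gamma$ proves the lemma. ∎

*Proof of Theorem 2* Draw the sample from $P_1$. By (7) and Lemmas 6 and 7, with probability tending to one,

$$B(F_1)-B(\hat F_n)\ge2\kappa\gamma. \tag{10}$$

Apply Lemma 5 to a multiple of the fixed smooth weight $1/g_*$. Since $g_1/g_*=1-az/g_*$,

$$\int_0^1(\hat F_n-F_1)-a\big(B(\hat F_n)-B(F_1)\big)=\mathbb P_n\frac{\Delta-F_1}{g_*}+O_p(h^4).$$

Replacing $g_*$ by $g_1$ in the sample average adds a centered term of order $an^{-1/2}$. Hence

$$R_n(\hat F_n)=a\big(B(F_1)-B(\hat F_n)\big)+O_p(h^4+an^{-1/2}).$$

The error term is $o_p(a\gamma)$, because $\alpha<1$ and $n^{-1/2}=h^{7/2}$. By (10), $R_n(\hat F_n)\ge\kappa a\gamma\ge ch^{3+\alpha}$ with probability tending to one. ∎

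### 6.4 Fixing the Distribution

*Proof of Theorem 3* By the Arzelà–Ascoli theorem, $\mathcal P_\alpha$ is compact, and hence complete.

The regular pairs are dense in it. To see this, first mix $(\phi_0',g)$ with a small amount of $(1/2-t,\,1)$, so that (1) holds with a smaller constant. Extend the first function beyond $[0,1]$ with slope $-1$ and the second by reflection. Convolve both with a narrow, smooth, symmetric probability kernel. Integrating the first function, exponentiating and normalizing then gives a nearby regular pair.

Let $\pi_n(f_0,g)$ be the probability in the statement of the theorem. For fixed $n$, the distribution of the sample is continuous in $(f_0,g)$ for total variation, and $\mu(F_0)$ is continuous. The inequality defining the event is strict, so $\pi_n$ is lower semicontinuous by Fatou's lemma. The sets

$$\mathcal U_N=\bigcup_{n\ge N}\{\pi_n>1-1/N\}$$

are therefore open.

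When $\alpha<1/2$, the linear term in $\mu(\hat F_n)-\mu(F_0)$ is $O_p(n^{-1/2})=o_p(h^{3+\alpha})$. Thus $\pi_n(f_n,g_n)\to1$ for the pairs in Theorem 2. Every regular pair is consequently in the closure of each $\mathcal U_N$. By Baire's theorem, $\bigcap_N\mathcal U_N$ is a dense $G_\delta$, and this is the set on which $\limsup\pi_n=1$. ∎

## 7 Future Work

In our construction, the oscillation of $g$ is matched to an oscillation in the curvature of the log density. We do not know how far the threshold $1/2$ falls if $\phi_0''$ is also assumed to be smooth.

The class $\mathcal P_\alpha$ excludes log linear densities and densities that vanish at an endpoint, including the uniform and beta event times simulated in [1]. It would be useful to extend Theorem 1 to these cases and to case II interval censoring. Our results are asymptotic and concern the mean. They do not conflict with the gains reported in [1] for quantiles and survival probabilities.

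## References

1. Anderson-Bergman, C., Yu, Y., Computing the Log Concave NPMLE for Interval Censored Data, *Statistics and Computing*, Vol 26, 813-826, (2016)
2. Bickel, P., Ritov, Y., Nonparametric Estimators Which Can Be "Plugged-In", *Annals of Statistics*, Vol 31, 1033-1053, (2003)
3. Birman, M., Solomjak, M., Piecewise-Polynomial Approximations of Functions of the Classes $W_p^\alpha$, *Mathematics of the USSR-Sbornik*, Vol 2, 295-317, (1967)
4. Bobkov, S., Extremal Properties of Half-Spaces for Log-Concave Distributions, *Annals of Probability*, Vol 24, 35-48, (1996)
5. Chu, C., Ling, H., Yuan, C., Nonparametric Estimation for a Log-concave Distribution Function with Interval-censored Data, arXiv:2411.19878, (2024)
6. Dai, R., Song, H., Barber, R., Raskutti, G., The Bias of Isotonic Regression, *Electronic Journal of Statistics*, Vol 14, 801-834, (2020)
7. Doss, C., Wellner, J., Global Rates of Convergence of the MLEs of Log-Concave and s-Concave Densities, *Annals of Statistics*, Vol 44, 954-981, (2016)
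8. Dümbgen, L., Rufibach, K., Maximum Likelihood Estimation of a Log-Concave Density and its Distribution Function: Basic Properties and Uniform Consistency, *Bernoulli*, Vol 15, 40-68, (2009)
9. Dümbgen, L., Rufibach, K., Schuhmacher, D., Maximum-Likelihood Estimation of a Log-Concave Density Based on Censored Data, *Electronic Journal of Statistics*, Vol 8, 1405-1437, (2014)
10. Groeneboom, P., Wellner, J., *Information Bounds and Nonparametric Maximum Likelihood Estimation*, Birkhäuser, (1992)
11. Huang, J., Wellner, J., Asymptotic Normality of the NPMLE of Linear Functionals for Interval Censored Data, Case 1, *Statistica Neerlandica*, Vol 49, 153-163, (1995)
12. Kim, A., Samworth, R., Global Rates of Convergence in Log-Concave Density Estimation, *Annals of Statistics*, Vol 44, 2756-2779, (2016)
13. Newey, W., Robins, J., Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation, arXiv:1801.09138, (2018)
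14. Pimentel, L., On the Location of the Maximum of a Continuous Stochastic Process, *Journal of Applied Probability*, Vol 51, 152-161, (2014)
15. Robertson, T., Wright, F., Dykstra, R., *Order Restricted Statistical Inference*, Wiley, (1988)
16. Robins, J., Ritov, Y., Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-Parametric Models, *Statistics in Medicine*, Vol 16, 285-319, (1997)
17. Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A., Semiparametric Minimax Rates, *Electronic Journal of Statistics*, Vol 3, 1305-1321, (2009)
18. van der Vaart, A., Wellner, J., *Weak Convergence and Empirical Processes*, Springer, (1996)
19. Wong, W., Shen, X., Probability Inequalities for Likelihood Ratios and Convergence Rates of Sieve MLEs, *Annals of Statistics*, Vol 23, 339-362, (1995)

## 8 Appendix

### 8.1 Proof of Lemma 1

We use the following result of Birman and Solomjak [3]. A class of functions $y$ on $[0,1]$ for which $y$, $y'$, $y''$ and $TV(y'')$ are uniformly bounded has $\varepsilon$-entropy at most $K\varepsilon^{-1/3}$ in the supremum norm.

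Let $F\in\mathcal F$ have density $f=e^\phi$. The function $I=f\circ F^{-1}$ has derivative $\phi'\circ F^{-1}$, so it is concave and positive on $(0,1)$ (see [4]). Hence $|I'(v)|\le I(v)/v$ for $v\le1/2$.

Suppose that $\rho\le F\le2\rho\le1/2$ on an interval $[x_0,x_0+l]$. The bound on $I'$ shows that $f$ varies there by a factor of at most 2. Thus $f\le2\rho/l$ and $|\phi'|\le2/l$ on this interval. The function $y(x)=F(x_0+lx)/\rho$ satisfies $1\le y\le2$, $0\le y'\le2$ and $y''(x)=y'(x)\,l\phi'(x_0+lx)$. Since $\phi'$ is monotone, $|y''|\le4$ and $TV(y'')\le16$.

Approximating $y$ uniformly within $u/\sqrt\rho$ determines both $\sqrt F$ and $\sqrt{1-F}$ within $u$ on this interval. The entropy needed is at most $K\rho^{1/6}u^{-1/3}$. The same holds where $\rho\le1-F\le2\rho\le1/2$.

For $u\le1/2$, choose $N$ with $2^{-N}\le u^2<2^{1-N}$, and divide $[0,1]$ into $\lceil u^{-3}\rceil$ equal cells. For each quantile of $F$ at a level $2^{-j}$ or $1-2^{-j}$, $1\le j\le N$, record the cell containing it, or that it exceeds 1. The logarithm of the number of possible records is $O(\log^2(1/u))$.

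Given a record, use the bracket $[0,1]$ on the recorded cells, whose total length is at most $2Nu^3\le Ku^2$. On each remaining interval, one of $F$ and $1-F$ is either at most $u^2$ or confined to a known range $[2^{-j},2^{1-j}]$ with $2\le j\le N$. A single bracket suffices in the first case, and the preceding paragraphs cover the second. We obtain brackets of size $Ku$ with entropy at most

$$K\log^2(1/u)+Ku^{-1/3}\sum_j2^{-j/6}\le Ku^{-1/3}.$$

This proves the first assertion. Since $g\le M$, the densities $g(t)F(t)^\delta(1-F(t))^{1-\delta}$ have Hellinger bracketing entropy $\mathcal H(u)\le Ku^{-1/3}$.

Theorem 1 of Wong and Shen [19] provides positive universal constants $c_1,\dots,c_4$ with the following property. Suppose that

$$\int_{\varepsilon^2/2^8}^{\sqrt2\varepsilon}\mathcal H^{1/2}(u/c_3)\,du\le c_4\sqrt n\,\varepsilon^2.$$

Then, outside an event of probability at most $4e^{-c_2n\varepsilon^2}$, every density in the class at Hellinger distance at least $\varepsilon$ from the truth has log likelihood ratio below $-c_1n\varepsilon^2$.

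Here the integral is at most $K\varepsilon^{5/6}$, so the condition holds when $\varepsilon$ is a large constant times $h^3$. For this choice, $n\varepsilon^2$ has order $n^{1/7}$. By (2), $\ell(\hat F_n)-\ell(F_0)\ge-\eta_n=-o(n^{1/7})$, so the Hellinger distance is less than $\varepsilon$ with probability tending to one. Since $g\ge1/M$, $\|\hat F_n-F_0\|_2$ is at most a constant times this distance. ∎

### 8.2 Proof of Lemma 2

Lemma 3.4.2 of [18] applies to a class of functions bounded by $\beta$ and with $L_2(P)$ norms less than $\delta$. It bounds the expected supremum of $|\mathbb P_n-P|$ by a universal constant times

$$\frac{\mathcal J}{\sqrt n}+\frac{\beta\mathcal J^2}{n\delta^2},$$

where $\mathcal J$ is the integral over $(0,\delta)$ of the square root of one plus the $L_2(P)$ bracketing entropy.

A bracket $[b_1,b_2]$ of size $u$ for $b$ gives the bracket $[\xi_+b_1-\xi_-b_2,\ \xi_+b_2-\xi_-b_1]$ for $\xi b$, of $L_2(P)$ size at most $\sqrt{Ms}\,u$. With $\delta=2\sqrt{Ms}\,\varepsilon$, we get $\mathcal J\le K\sqrt s\,\varepsilon^{1-r/2}$, and the inequality follows.

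The last assertion holds because a function of bounded variation is a difference of monotone functions, and uniformly bounded monotone functions have bracketing entropy at most $K/u$ ([18], Theorem 2.7.5). ∎

### 8.3 Proof of Proposition 1

Let $G$ be the distribution function of $g$. We change the time scale so that the inspection times $V_i=G(C_i)$ are uniform, and we now evaluate functions at $V_i$. Put

$$H=F_0\circ G^{-1},\qquad\tilde H=\tilde F_n\circ G^{-1},\qquad Z=\tilde H-H,\qquad q=(G^{-1})'.$$

Both $H'$ and $q$ are $\alpha$-Hölder and bounded away from zero and infinity. Writing $U(w)=\mathbb P_n(\Delta-\tilde H)w$, we have

$$R_n(\tilde F_n)=U(q)+(\mathbb P_n-P)Zq. \tag{11}$$

The values $\tilde H(V_i)$ are the isotonic regression of the $\Delta_i$. We use three of its standard properties ([15], Chapter 1).

1. It is order preserving in the responses and preserves their sum. Changing one response within $[0,1]$ therefore changes the fitted vector by at most 1 in $\ell_1$ norm.
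2. Its residuals are orthogonal to every function of the fitted values.
3. It minimizes every Bregman loss, including squared error, over nondecreasing fits.

*Step 1: the size of $Z$.* Write $\|b\|_n^2=\mathbb P_nb^2$. There is a random variable $X\ge0$ with $EX^2\le Kn^{-2/3}\log n$ such that, for every function $b$,

$$|\mathbb P_n(\Delta-H)b|\le X\|b\|_n+X^2\,TV(b). \tag{12}$$

To see this, split the ordered sample into at most $n^{1/3}+1$ consecutive blocks of at most $\lceil n^{2/3}\rceil$ points. Let $\bar\varepsilon$ be the vector of block means of the errors $\Delta_i-H(V_i)$. Let $S$ be the largest absolute partial sum of these errors within a block.

The block means of $b$ contribute at most $\|\bar\varepsilon\|_n\|b\|_n$ to the left side of (12). By summation by parts, the deviations from the block means contribute at most $2S\,TV(b)/n$. We have $E\|\bar\varepsilon\|_n^2\le Kn^{-2/3}$, and Hoeffding's inequality with a union bound gives $ES\le Kn^{1/3}\sqrt{\log n}$. We may therefore take $X^2=\|\bar\varepsilon\|_n^2+2S/n$.

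Since isotonic regression is a projection onto a convex set containing $H$,

$$\|Z\|_n^2\le\mathbb P_n(\Delta-H)Z\le X\|Z\|_n+2X^2.$$

Hence $\|Z\|_n\le2X$ and $\mathbb P_n(\Delta-H)Z\le4X^2$.

As $Z^2$ has bounded variation, integration by parts gives $\|Z\|_2^2=\|Z\|_n^2+O_p(n^{-1/2})=O_p(n^{-1/2})$. Lemma 2, with $r=1$, $\varepsilon=n^{-1/5}$ and $\xi_i=q(V_i)/M$, now shows that the last term of (11) is $o_p(n^{-1/2})$.

*Step 2: concentration of $U(q)$.* Let $w$ interpolate $q$ linearly on $\lceil1/h\rceil$ equal cells, and put $b=w-w\circ H^{-1}\circ\tilde H$. By property 2, $U(w)=U(b)$. Since $|b|\le K|Z|/h$ and $TV(b)\le K/h$, Step 1 gives

$$E|U(w)|\le KEX^2/h\le Kn^{-11/21}\log n=o(n^{-1/2}).$$

Deleting an observation has the same effect on the other fitted values as resetting its response to a value between the new fitted values of its neighbors. By property 1, replacing one observation therefore changes $U(q-w)$ by at most $4\|q-w\|_\infty/n$. The Efron–Stein inequality gives $\operatorname{Var}U(q-w)\le Kh^{2\alpha}/n$. Thus $E|U(q)-EU(q)|=o(n^{-1/2})$.

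*Step 3: the mean of $U(q)$.* Let $Q=F_0^{-1}$ and $\mu_0=\mu(F_0)=\int_0^1Q$. The derivative $Q'$ is Lipschitz and $q=Q'(H)H'$. Therefore

$$EU(q)=-E\,\mathbb P_nZq=\mu_0-E\big[Q(\tilde H(V_1))H'(V_1)\big]+O(EX^2). \tag{13}$$

Let $y_i^0$ and $y_i^1$ be the fitted values at $V_i$ when $\Delta_i$ is reset to 0 and to 1. They depend only on $V_i$ and the other observations, and $y_i^0\le\tilde H(V_i)\le y_i^1$. We claim that

$$E[Q(y_1^0)H'(V_1)]\le\mu_0\le E[Q(y_1^1)H'(V_1)]. \tag{14}$$

We prove this by perturbing an expected optimal value, a device used for locations of maxima in [14]. The Bregman loss $L(\delta,y)=\int_\delta^y(x-\delta)Q'(x)\,dx$ is bounded and nonnegative. It satisfies $L(\delta,\delta)=0$ and $L(1,y)-L(0,y)=\mu_0-Q(y)$.

Shift every $V_i$ to the right by $s$, modulo 1, keeping the event times fixed. The new sample has the same distribution as the old one, and hence the same expected minimal average loss. One admissible fit to the new sample assigns 0 to the points that wrapped around and keeps the old fitted values elsewhere.

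Under this fit, the wrapped points contribute $O(s^2)$ to the expected average loss, and their old losses were nonnegative. At any other point, the loss changes only if $V_i<G(T_i)\le V_i+s$, and it then changes by $\mu_0-Q(y_i^0)$. By property 3,

$$0\le E\Big[1\{V_1\le1-s\}\big(H(V_1+s)-H(V_1)\big)\big(\mu_0-Q(y_1^0)\big)\Big]+Ks^2.$$

Dividing by $s$ and letting $s\downarrow0$ gives the first inequality in (14). Shifting to the left and assigning 1 to the wrapped points gives the second.

By (13) and (14), it remains to show that $E(y_1^1-y_1^0)=o(n^{-1/2})$. Averaging over $\Delta_1$ gives

$$E\big[H(V_1)(1-H(V_1))(y_1^1-y_1^0)\big]=E\,\mathbb P_n(\Delta-H)Z\le4EX^2.$$

The event $V_1\in[h,1-h]$ thus contributes at most $KEX^2/h=o(n^{-1/2})$.

For the remaining points, relabel the sample in increasing order of $V_i$. Write $y_i=\tilde H(V_i)$, with $y_i=0$ for $i<1$ and $y_i=1$ for $i>n$. For every integer $l\ge1$, property 1 implies

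$$y_i^1\le y_{i+l}+1/l,\qquad y_i^0\ge y_{i-l}-1/l.$$

Otherwise, $l$ neighboring fitted values would each move by more than $1/l$. The sum of $y_i^1-y_i^0$ over any $N$ indices is therefore at most $2l+2N/l$.

The expected number of points outside $[h,1-h]$ is $2nh$. Taking $l=\lceil\sqrt{nh}\rceil$, we find that they contribute at most $K\sqrt{h/n}=o(n^{-1/2})$ to $n^{-1}E\sum_i(y_i^1-y_i^0)$. Hence $EU(q)=o(n^{-1/2})$, and the proposition follows from (11). ∎
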